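# Wasserstein Robust Representations Are Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Features from a pre-trained classifier are expected to serve tasks unrelated to its labels, yet the usual objective allows each class to collapse to a point. Qian, Hu and Li proposed hierarchically robust optimization as a remedy and supported it with experiments. We prove that their Wasserstein-penalized objective forces the features to retain the input, whatever the architecture. When the transport penalty is large, the logits of every Lipschitz near-minimizer encode the squared distances from the input to all classes. For $C$ classes of arbitrary shape and intrinsic dimension $m$ in generic position, the logits therefore determine typical inputs when $C\ge m+2$ and all inputs when $C\ge 2m+2$. Both thresholds are sharp. Above the second one, every Lipschitz task on the data can be solved from the frozen features. For $N$ examples in randomly rotated classes in high dimension, $O(\log N)$ classes suffice to embed each class with distortion $O(\sqrt{\log N})$, and more classes give guarantees for linear probes. In contrast, empirical risk minimization, concept-level robustness alone and small-radius adversarial training all permit complete collapse.

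## 1. Introduction

A recognition system often starts from features learned for another purpose. A network is trained on a large benchmark, its last layer is removed, and the rest is reused. This works only if the features keep information that the benchmark labels did not ask for.

Empirical risk minimization (ERM) gives no reason to keep it. The features of a class tend to concentrate at one point late in training [14], and this collapse is asymptotically optimal in deep regularized residual networks [24]. Stronger class separation is also associated with worse transfer [12].

Qian, Hu and Li [16] argued that generic features should be learned with two adversaries. One moves examples and pays a Wasserstein penalty, and the other re-weights concepts, which are groups of classes. Their experiments show better transfer, but their theorems concern surrogate losses and optimization. They leave open why a robust classifier should know anything about an input beyond its label.

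We answer this question for the objective they formulated, with transport penalty $\lambda$. Let $d_k(z)$ be the distance from $z$ to class $k$. The adversary can carry an example of that class to $z$ at the price $\lambda d_k(z)^2/2$. Since cross entropy is unbounded, the model must give class $k$ a probability of at least about $e^{-\lambda d_k(z)^2/2}$ there. Any larger probability is taken from the correct class. These two pressures determine the probabilities of all the wrong classes, so the model has to locate its input relative to every class.

We prove this for approximate minimizers on an arbitrary training set. We then determine how many classes are needed for the distances to identify the input. The answer is an embedding theorem of Whitney type, in which the number of classes plays the role of the target dimension. We assume no parametric model for the classes and no relation between the source labels and the target task.

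Section 2 discusses earlier work. Section 3 presents the embedding results, and Section 4 shows which of their ingredients are necessary. Section 5 concludes with limitations.

## 2. Related Work

**Deep Features:** Adversarially trained features are empirically close to invertible [7] and often transfer better [18]. Deng et al. [6] prove a gain for linear representations when the source and target tasks share a subspace. Reizinger et al. [17] show that ordinary cross entropy recovers latent variables under a specific generative model. Our guarantees apply to nonlinear models, arbitrary class shapes and deterministic labels. The experiments in [7, 18] use attacks of bounded radius, so they motivate our question but lie outside our theorems.

**Robust Optimization:** The penalized objective is due to Sinha et al. [21]. Optimal robust classifiers have been studied through minimax duality and optimal transport [9, 25]. The closest result is that of García Trillos and García Trillos [8], who express an optimal cross-entropy classifier as a softmax of $c$-transforms. Proposition 1 is a finite-sample form of their formula. Distance functions are also known examples of robust classifiers [3]. We show that every Lipschitz near-minimizer must compute them.

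**Embeddings:** Generic linear or smooth maps embed an $m$-dimensional set with more than $2m$ coordinates [10, 19]. More than $m$ coordinates suffice for almost every point [2]. We use the covering argument of these papers. Their proofs perturb the map by a linear function, whereas our maps are nonsmooth distance functions and only the classes can move. Embeddings by distances to sets are classical [4], with sets chosen by the designer.

## 3. Robust Features as Embeddings

### 3.1. Problem Formulation

Let $X\subset\mathbb R^D$ be compact and convex with diameter $B$. The training set consists of examples $x_1,\dots,x_N\in X$ with labels $y_i\in\{1,\dots,C\}$, where $C\ge2$. Write $S_k\neq\emptyset$ for the examples of class $k$, and put $S=\bigcup_kS_k$ and $d_k(z)=\operatorname{dist}(z,S_k)$. Let $\Delta\ge0$ be a lower bound on the distance between different classes.

A model is a continuous logit map $u:X\to\mathbb R^C$. It has probabilities $p=\operatorname{softmax}(u)$ and loss $\ell(z,k)=-\log p_k(z)$. In a network, $u$ is an affine function of the deep features $f$. Anything recoverable from $u$ is therefore recoverable from $f$.

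The example-level robust loss is
$$\phi_i(u)=\max_{z\in X}\Big\{\ell(z,y_i)-\frac\lambda2\|z-x_i\|^2\Big\}\ge0 .$$
The classes are partitioned into concepts. Concept $j$ has index set $I_j$ of size $N_j$, and $q_{0,j}=N_j/N$. The hierarchically robust objective of [16], before its inner maximum is replaced by a surrogate, is
$$\mathcal L(u)=\max_q\Big\{\sum_j\frac{q_j}{N_j}\sum_{i\in I_j}\phi_i(u)-\frac{\lambda_c}2\|q-q_0\|^2\Big\}.\tag{1}$$
Here $q$ ranges over probability vectors, $\lambda>0$ and $\lambda_c\in(0,\infty]$. The value $\lambda_c=\infty$ means $q=q_0$. Let $\mathcal L^*$ be the infimum over all models.

**Definition 1.** A model is *$\varepsilon$-optimal* if $\mathcal L(u)\le(1+\varepsilon)\mathcal L^*$. It is *$\kappa$-regular* if $\|u(z)-u(z')\|_\infty\le\kappa\lambda\|z-z'\|$ on $X$.

A network of modest size meets both requirements.

**Proposition 1.** *Objective (1) has a $B$-regular minimizer that is a maxout network with $N$ affine units.*

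*Proof.* For $\phi\in[0,\infty)^N$, let
$$\psi_k(z)=\max_{i:y_i=k}\Big\{-\phi_i-\frac\lambda2\|z-x_i\|^2\Big\}.\tag{2}$$
Call $\phi$ feasible if $\sum_ke^{\psi_k}\le1$ on $X$. The losses of any model are feasible, because they give $\psi_k\le\log p_k$. Conversely, if $\phi$ is feasible, the model $\psi$ has losses at most $\phi$. The feasible set is closed. As a function of $\phi$, (1) is continuous, nondecreasing and at least $\frac1N\sum_i\phi_i$, so its minimum is attained. Adding $\frac\lambda2\|z-x_1\|^2$ to every $\psi_k$ leaves $p$ unchanged and gives maxima of affine functions with slopes $\lambda(x_i-x_1)$. ∎

### 3.2. Distances to Classes

Fix $r\ge0$ and $a>0$ such that every example has at least $aN$ examples of its class within distance $r$, counting itself. The choice $r=0$, $a=1/N$ is always valid. Put
$$\eta=\log\big(1+Ce^{-\lambda\Delta^2/16}\big),\qquad \tau=4\sqrt{\frac{\eta}{\lambda a}},\qquad \xi=(2\kappa+B)\tau+\tau^2 .$$
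On every training set, $\xi\to0$ as $\lambda\to\infty$, and the decay is exponential when $\Delta>0$. The proofs of all theorems are deferred to the appendix.

**Theorem 1.** *Assume $\lambda_c\ge8\eta/a^2$. Every $\kappa$-regular, $e^{-\lambda B^2/2}$-optimal model satisfies, for all $z\in X$ and all $k$,*
$$\Big|\frac{\ell(z,k)}\lambda-\frac{d_k(z)^2}2\Big|\le\xi+(2\kappa+B)\big(r+\operatorname{dist}(z,S)\big).$$

Since $u_j-u_k=\ell(\cdot,k)-\ell(\cdot,j)$, the functions $d_k^2-d_j^2$ are approximately affine in the features near the data. The small optimization tolerance is used to control the most distant classes. An average statement holds with a constant tolerance.

**Theorem 2.** *Take $r=0$ and $a=1/N$. Assume $\lambda_c\ge8N^2\eta$ and $(1+\lambda B^2)N\eta\le1/64$. Draw a pair $(i,k)$ with $k\ne y_i$ with probability proportional to $e^{-\lambda d_k(x_i)^2/2}$. For $\varepsilon\le1$, every $\kappa$-regular, $\varepsilon$-optimal model satisfies*
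$$E\,\Big|\ell(x_i,k)-\frac\lambda2d_k(x_i)^2\Big|\le\lambda\xi+32\varepsilon .$$

### 3.3. Number of Classes

Let $A_1,\dots,A_C\subset\mathbb R^D$ be nonempty compact sets of upper box dimension at most $m$. This means that, for each $m'>m$, they have $\delta$-nets of size $O(\delta^{-m'})$. Each set carries an arbitrary probability measure.

A *placement* consists of maps $g_k(x)=t_kU_kx+b_k$, with $t_k>0$ and $U_k$ orthogonal. It defines the classes $M_k=g_k^{-1}(A_k)$, their transported measures $\mu_k$, and the union $M=\bigcup_kM_k$. "Almost every" refers to Lebesgue measure on $t_k,b_k$ and Haar measure on $U_k$. If $D>2m$, almost every placement has disjoint classes, since the difference sets $M_j-M_k$ have volume zero.

A training set with $S_k\subset M_k$ is *$r$-dense* if every ball of radius $r$ centered in $M$ contains at least $r^{m+1}N$ examples. For instance, suppose the data distribution gives mass $\Omega(s^m)$ to all small balls of radius $s$ centered in $M$. A Chernoff bound on an $r/2$-net shows that $N\ge r^{-m-1}$ independent samples are $r$-dense with probability tending to one as $r\to0$.

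We decode by retrieval. Given a finite $r$-net of $M$, such as the training set, let $\mathrm{NN}(z)$ be a net point whose logits are nearest to $u(z)$ in $\|\cdot\|_\infty$.

**Theorem 3.** *The following holds for almost every placement with disjoint classes. Fix $X\supset M$, $\kappa$, $\lambda_c$ and $\gamma>0$. There is a constant $c$ such that, for $0<r\le1/c$, any $r$-dense training set and any $\lambda\ge c\log(1/r)$, every $\kappa$-regular, $e^{-\lambda B^2/2}$-optimal model has these properties.*

*(i) If $\gamma<1-\frac{m}{C-1}$, then $E_{x\sim\mu_k}\|\mathrm{NN}(x)-x\|\le cr^\gamma$ for every $k$.*

*(ii) If $\gamma<1-\frac{2m}{C-1}$, then $\|\mathrm{NN}(z)-z\|\le c\big(r+\operatorname{dist}(z,M)\big)^\gamma$ for every $z\in X$.*

For integer $m$, the two ranges of $\gamma$ are nonempty exactly when $C\ge m+2$ and $C\ge2m+2$. Neither threshold involves $D$. With $\lambda=c\log(1/r)$, the optimization tolerance is polynomial in $r$ and independent of $N$.

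Part (ii) covers both kinds of distribution shift considered in [16]. Let $P$ be a distribution on $X$ within 1-Wasserstein distance $w$ of some distribution on $M$, with any concept proportions. By Jensen's inequality, every 1-Lipschitz target $F$ satisfies
$$E_{z\sim P}\,|F(\mathrm{NN}(z))-F(z)|\le c(r+w)^\gamma .$$
Thus one frozen representation solves all these tasks by the nearest-neighbor rule, given target labels on the net.

### 3.4. High Dimensions and Linear Probes

The constant in Theorem 3 depends on the placement. Random orientations give bounds with absolute constants.

Let $A_k$ now be arbitrary finite subsets of the unit sphere, with $N$ points in total and $D\ge3$. Assume that inner products within each set are nonnegative, as for normalized images. Let $S_k=U_kA_k$ with independent Haar orthogonal matrices $U_k$, and let $X$ be the unit ball.

Call a model *$\delta$-accurate* if the left side of Theorem 1 is at most $\delta$ on $S$. Once $D$ exceeds a large multiple of $\log N$, we have $\Delta\ge1$ with high probability. For fixed $\kappa$ and $\lambda_c$, Theorem 1 then gives $\delta$-accuracy with $\lambda=O(\log(N/\delta))$ and a tolerance polynomial in $\delta/N$.

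**Theorem 4.** *There is an absolute constant $c$ such that, if $C\ge c\log N$ and $D\ge c\log^2N$, the following holds with probability at least $1-1/N$. For every $\delta$-accurate model and every class $y$, the map $v=\frac1\lambda\sqrt{D/C}\,(u_k-u_y)_{k}$ satisfies*
$$\frac{\|x-x'\|}{c\sqrt{\log N}}-4\delta\sqrt D\;\le\;\|v(x)-v(x')\|\;\le\;c\|x-x'\|+4\delta\sqrt D\qquad(x,x'\in S_y).$$

An affine image of the features therefore preserves the geometry inside each class, even when $C\ll D$.

For linear probes, let $\sigma$ be the uniform probability measure on the sphere. Let $\Pi_j$ be the projection in $L^2(\sigma)$ onto the spherical harmonics of degree $j$, a space of dimension $n_j$. Let $H_k(\theta)$ be $\max_{s\in A_k}\langle\theta,s\rangle$ minus its mean. For a polynomial $F$, define
$$e_j=\frac1{C-1}\sum_{k\ge2}\|\Pi_jH_k\|^2,\qquad \|F\|_*^2=\sum_{j\ge1}\frac{n_j\|\Pi_jF\|^2}{e_j},$$
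omitting terms with $\Pi_jF=0$.

**Theorem 5.** *Fix a polynomial $F$ with $\|F\|_*<\infty$. With probability at least $0.9$, every $\delta$-accurate model admits an affine function of its features that predicts $F$ on $S$ with class-balanced mean squared error at most*
$$c\,\|F\|_*^2\Big(\frac1{CD}+\frac1{C^2}+\delta^2\Big),$$
*where $c$ is an absolute constant.*

For example, $\Pi_1H_k=\langle\cdot,s_k\rangle$, where $s_k$ is the Steiner point of $\operatorname{conv}A_k$ and belongs to that set [20]. If these hulls are at distance at least $b>0$ from the origin, a unit linear functional has $\|F\|_*^2\le D/b^2$. For $C\ge D$ and $\delta\le1/C$, the error is then an $O(D/(b^2C))$ fraction of the functional's variance $1/D$. Collapsed features predict none of its variation within a class.

## 4. Effect of Classes and Robustness

### 4.1. Too Few Classes

Both thresholds in Theorem 3 are exact.

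**Theorem 6.** *Let $m\ge1$ be an integer and $D\ge2m+2$. In each case below there are shapes of dimension at most $m$ for which every placement, training set and choice of $\lambda,\lambda_c$ admits a $2B$-regular exact minimizer with the stated defect.*

*(i) If $C\le m+1$, every decoder of its features has mean error at least $c_0$ under $\mu_1$.*

*(ii) If $C\le2m+1$, every decoder of its features has error at least $c_0$ at some point of $M_1$.*

*Here $c_0>0$ depends only on $m$ and the placement.*

### 4.2. Other Objectives

The experiments in [16] compare ERM, each kind of robustness alone, and their combination. Our results cover example-level robustness with or without the concept-level term. The remaining objectives give no such guarantee.

**Proposition 2.** *Let the sets $M_k$ be at least $\Delta$ apart, and let $0\le\varrho<\Delta/2$. Replace $\phi_i$ in (1) by the largest loss within distance $\varrho$ of $x_i$. For every $t>0$, there is a model whose features are constant on each $M_k$, whose logits are $t/(\Delta-2\varrho)$-Lipschitz, and whose objective is at most $Ce^{-t}$.*

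*Proof.* Let $f_k(z)$ be $(\Delta-\varrho-\operatorname{dist}(z,M_k))/(\Delta-2\varrho)$ clipped to $[0,1]$, and let $u=tf$. Within distance $\varrho$ of $M_y$, the feature vector is the $y$-th basis vector. The loss there is at most $Ce^{-t}$. ∎

The case $\varrho=0$ covers ERM and concept-level robustness alone. The case $\varrho>0$ agrees with the collapse observed after adversarial training [23]. It also covers the loss under a small one-step augmentation of fixed length, as used in [16], apart from the weight decay.

This comparison uses the same precision on both sides. In Theorem 3 we may assume $\eta\le a$. Lemma 1 below then shows that, for an exact minimizer, each class has an example with $\phi_i\le1$. Hence all probabilities on $X$, and so $\mathcal L^*$, are at least $e^{-1-\lambda B^2/2}$. The absolute gap allowed in Theorem 3 is thus at least $e^{-1-\lambda B^2}$. Proposition 2 reaches that gap with Lipschitz constant $O(\lambda)$.

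## 5. Conclusion

We have shown that Wasserstein-penalized cross entropy makes a classifier measure its distance to every class. With enough classes in generic position, these measurements determine the input, and we found the exact numbers required. The effect comes from the example-level adversary being able to move any distance at a finite price.

The results concern nearly optimal models and inputs near the source data. They do not show that stochastic gradient descent finds such a model, and they require $\lambda$ to grow logarithmically with the desired resolution. Proposition 2 shows that short attacks do not enforce the property. An efficient training procedure that does enforce it is a natural next goal.

## A. Proof of Theorem 1

Consider the laws $Q$ of a pair $(I,Z)\in\{1,\dots,N\}\times X$ for which $Q(I=i)=q_j/N_j$ whenever $i\in I_j$, for some admissible $q$. They form a weakly compact convex set, and $q$ depends linearly on $Q$. Define
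$$J(u,Q)=E_Q\Big[\ell(Z,y_I)-\frac\lambda2\|Z-x_I\|^2\Big]-\frac{\lambda_c}2\|q-q_0\|^2,$$
omitting the last term if $\lambda_c=\infty$. Then $\mathcal L(u)=\max_QJ(u,Q)$.

The function $J$ is continuous and convex in $u$, and continuous and concave in $Q$. Sion's theorem [22] allows us to exchange the infimum and the supremum. Since $\inf_uJ(u,\cdot)$ is upper semicontinuous, there is a law $Q$ with
$$J(u,Q)\ge\mathcal L^*\quad\text{for every model }u.\tag{3}$$
Fix this law throughout Appendices A and B.

**Lemma 1.** *If $\lambda_c\ge8\eta/a^2$, then*
$$\mathcal L^*\le\eta,\qquad \frac1{2N}\le Q(I=i)\le\frac3{2N},\qquad Q(\|Z-x_I\|>\tau)\le\frac a4 .$$

*Proof.* At most one class is at distance less than $\Delta/2$ from any point. The model $u_k=-\lambda d_k^2/4$ therefore has $\ell(z,y_i)\le\frac\lambda4\|z-x_i\|^2+\eta$. By (3),
$$\mathcal L^*+\frac\lambda4E\|Z-x_I\|^2+\frac{\lambda_c}2\|q-q_0\|^2\le\eta .$$
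All three terms are nonnegative, which gives the first claim. We also get $\|q-q_0\|\le a/2$. Each concept contains a class, so $q_{0,j}\ge a$, and the second claim follows. The third is Markov's inequality. ∎

Put $w_k=e^{-\lambda d_k^2/2}$. For a model $u$, define its surplus probability by $\Gamma(z)=\sum_k(p_k(z)-w_k(z))_+$.

**Lemma 2.** *Every model satisfies $E_Q\Gamma(Z)\le\mathcal L(u)-\mathcal L^*$.*

*Proof.* Let $u'_k=\log\min\{p_k,w_k\}$, so that $\sum_ke^{u'_k}=1-\Gamma$. The loss of $u'$ is
$$\ell'(z,k)=\max\{\ell(z,k),\lambda d_k(z)^2/2\}+\log(1-\Gamma(z)).$$
Since $d_{y_i}(z)\le\|z-x_i\|$ and $\phi_i(u)\ge0$,
$$\ell'(z,y_i)-\frac\lambda2\|z-x_i\|^2\le\phi_i(u)-\Gamma(z).$$
Taking expectations and using (3) gives $\mathcal L^*\le J(u',Q)\le\mathcal L(u)-E_Q\Gamma(Z)$. ∎

*Proof of Theorem 1.* Let $R_k=\log(p_k/w_k)=\lambda d_k^2/2-\ell(\cdot,k)$. This function is $\lambda(2\kappa+B)$-Lipschitz.

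For the lower bound, note that $\frac1N\sum_i\phi_i\le\mathcal L(u)\le2\eta$. Take the example of class $k$ nearest to $z$. Among its at least $aN$ neighbors in that class, one has $\phi_i\le2\eta/a=\lambda\tau^2/8$. For this neighbor, $\|z-x_i\|^2\le d_k(z)^2+2Br$. The definition of $\phi_i$ gives
$$R_k(z)\ge-\lambda\tau^2/8-\lambda Br.\tag{4}$$

For the upper bound, let $x$ be the training example nearest to $z$. By Lemma 1, the event $\{\|x_I-x\|\le r,\ \|Z-x_I\|\le\tau\}$ has probability at least $a/4$. By Lemma 2, some $z'\in X$ within distance $\operatorname{dist}(z,S)+r+\tau$ of $z$ has
$$\Gamma(z')\le\frac{4\eta}{a}e^{-\lambda B^2/2}.$$
Since $w_k\ge e^{-\lambda B^2/2}$, we have $R_k(z')\le\Gamma(z')/w_k(z')\le\lambda\tau^2/4$. The Lipschitz bound transfers this estimate to $z$. ∎

## B. Proof of Theorem 2

Let $W_i=\sum_{k\ne y_i}w_k(x_i)$ and $W=\sum_iW_i$. The hypothesis gives $\lambda B\tau\le1/2$, so each $w_k$ changes by a factor of at most $2$ over distance $\tau$.

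We first bound $\mathcal L^*$. If $\|z-x_i\|\le\tau$, then $\log\sum_kw_k(z)\le2W_i$. If $\operatorname{dist}(z,S)>\tau$, then
$$\sum_kw_k(z)\le e^{-8N\eta}+Ce^{-\lambda\Delta^2/8}\le1-4N\eta+2\eta\le1 .$$
In particular, $\log\sum_kw_k\le2W$ everywhere. Applying (3) to the model $\log w$ and using Lemma 1,
$$\mathcal L^*\le E_Q\log\sum_kw_k(Z)\le\frac3{2N}\,2W+\frac1{4N}\,2W\le\frac{4W}N .$$

Let $z_i$ minimize $\Gamma$ over the points of $X$ within distance $\tau$ of $x_i$. By Lemma 1, $Q(I=i,\ \|Z-x_i\|\le\tau)\ge1/(4N)$. Lemma 2 now gives $\sum_i\Gamma(z_i)\le4N\varepsilon\mathcal L^*\le16\varepsilon W$. Hence
$$\sum_i\sum_{k\ne y_i}w_k(x_i)\,(R_k(z_i))_+\le2\sum_i\Gamma(z_i)\le32\varepsilon W .$$
Inequality (4) used only $\varepsilon\le1$. Together with the Lipschitz bound, it gives $|R_k(x_i)|\le\lambda\xi+(R_k(z_i))_+$. Averaging with the weights $w_k(x_i)/W$ finishes the proof. ∎

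## C. Proof of Theorem 3

We first show that a distance function cannot be nearly constant on much of a ball. The proof is a local version of Kneser's contraction argument [11].

**Lemma 3.** *Let $A\subset\mathbb R^D$ be nonempty and compact, let $V$ be a closed ball of radius $\rho$, and let $h,\delta>0$. Then $Y=\{z\in V:|\operatorname{dist}(z,A)-h|\le\delta\}$ satisfies*
$$\operatorname{vol}Y\le\frac{6\cdot4^D\,\delta}{\min\{\rho,h\}}\operatorname{vol}V .$$

*Proof.* We may assume $\delta\le h$. For integers $0\le j\le\min\{\rho,h\}/(6\delta)$, put $\theta_j=1-3j\delta/h\ge1/2$. Let $Y_j$ be the compact set of points $\theta_jz+(1-\theta_j)b$, where $z\in Y$ and $b$ is a nearest point of $A$ to $z$.

Such a point is at distance $\theta_j\operatorname{dist}(z,A)$ from $A$, which is within $\delta$ of $h-3j\delta$. The sets $Y_j$ are therefore disjoint. Each point has moved by at most $\rho$, so they all lie in a ball of radius $2\rho$.

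Nearest points satisfy $\langle z-z',b-b'\rangle\ge0$. The images of $z$ and $z'$ are thus at least $\|z-z'\|/2$ apart. So $Y$ is a 2-Lipschitz image of $Y_j$, and $\operatorname{vol}Y\le2^D\operatorname{vol}Y_j$. Summing over $j$ gives the claim. ∎

**One pair and one class.** Fix an integer $T\ge2$. Draw all parameters independently, with $t_k$ uniform on $[1/T,T]$, $U_k$ Haar, and $b_k$ uniform on the ball of radius $T$. All classes then lie in a fixed ball of some radius $R_0$. In this step and the next, $c$ depends only on $T$, the shapes and the exponents.

For fixed points $x,x'$ in that ball with $s=\|x-x'\|>0$, we claim
$$\Pr\Big\{\operatorname{dist}(x,M_k)\ge\tfrac1T,\ \ |\operatorname{dist}(x,M_k)-\operatorname{dist}(x',M_k)|\le\delta\Big\}\le\frac{c\delta}s.\tag{5}$$
Put $z=g_k(x)$ and $v=t_kU_k(x'-x)$. The vector $v$ has density at most $cs^{-D}$ and length at most $Ts$. Given $v$, the point $z$ has bounded density and lies in a fixed ball. The event in (5) implies
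$$\operatorname{dist}(z,A_k)\ge T^{-2},\qquad|\operatorname{dist}(z+v,A_k)-\operatorname{dist}(z,A_k)|\le T\delta .$$
For each such $z$, Lemma 3 and $s\le2R_0$ bound the volume of these $v$ by $cs^{D-1}\delta$. Integrating against the bound on the joint density proves (5).

**All pairs.** Let $\Phi(x)=(\operatorname{dist}(x,M_k))_k$. For $x\in M$, define
$$\rho_\delta(x)=\max\{\|x-x'\|:x'\in M,\ \|\Phi(x)-\Phi(x')\|_\infty\le\delta\}.$$
This is upper semicontinuous in the point and the placement, hence measurable. Let $\mathcal E$ be the event that the classes are at least $1/T$ apart. On $\mathcal E$, if $\delta<1/T$, only points in the class of $x$ enter the maximum.

Fix a class $y$ and a number $m'>m$. Condition on $g_y$, and take a $\delta$-net of $M_y$ with at most $c\delta^{-m'}$ points. Let $Z_1=\rho_\delta(x)$ for a fixed $x\in M_y$, and let $Z_2=\max_{M_y}\rho_\delta$.

Suppose that $\mathcal E$ holds and $Z_\iota>s\ge4\delta$, where $\iota\in\{1,2\}$. Then some pair at distance at least $s/2$ has $\Phi$-values within $3\delta$. For $\iota=1$ the pair consists of $x$ and a net point, and for $\iota=2$ it consists of two net points. The other $C-1$ classes are independent, so (5) gives
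$$\Pr\{\mathcal E,\ Z_\iota>s\}\le c\,\delta^{-\iota m'}(\delta/s)^{C-1}.$$
Set $s_0=c\,\delta^{1-\iota m'/(C-1)}$, with $c$ enlarged so that $s_0\ge4\delta$. The probability is then at most $\min\{1,s_0/s\}$ for all $s>0$. Integrating over $s\le2R_0$,
$$E[\mathbf 1_{\mathcal E}Z_\iota]\le c\,\delta^{1-\iota m'/(C-1)}\log(2/\delta).$$
For $\iota=1$, also integrate over $x\sim\mu_y$.

Choose $m'$ so that $\gamma<1-\iota m'/(C-1)$. After multiplication by $\delta^{-\gamma}$, these expectations are summable over $\delta=2^{-j}$. The corresponding random series is therefore finite almost surely. Since $\rho_\delta$ is bounded and monotone in $\delta$, almost every placement in $\mathcal E$ has a finite constant $c'$ such that, for all $\delta>0$,
$$E_{\mu_y}\rho_\delta\le c'\delta^\gamma\ \text{ in case (i)},\qquad\max_{M_y}\rho_\delta\le c'\delta^\gamma\ \text{ in case (ii)}.\tag{6}$$
Taking all $y$, all $T$ and all rational $\gamma$ in range proves (6) for almost every placement with disjoint classes.

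**The learned model.** Fix such a placement, and let $\Delta>0$ be its separation. Constants may now depend on it and on $B,\kappa,\lambda_c$. For $r<\Delta$, an $r$-dense training set allows $a=r^{m+1}$. If $r$ is small and $\lambda\ge c\log(1/r)$ with $c$ large, then $\tau\le r$ and $\lambda_c\ge8\eta/a^2$. Also $|d_k-\Phi_k|\le r$. Theorem 1 gives
$$|2\ell(x,k)/\lambda-\Phi_k(x)^2|\le cr\qquad(x\in M).$$
On $M$, each $\Phi_k$ is either zero or at least $\Delta$. Consequently,
$$\|\Phi(x)-\Phi(x')\|_\infty\le c\big(r+\|u(x)-u(x')\|_\infty/\lambda\big)\qquad(x,x'\in M).$$

Given $z\in X$, let $x\in M$ be a nearest point and put $h=\|z-x\|$. Some net point is within $h+r$ of $z$, so $\|u(x)-u(\mathrm{NN}(z))\|_\infty\le\kappa\lambda(2h+r)$. It follows that
$$\|\mathrm{NN}(z)-z\|\le h+\rho_{c(r+h)}(x).$$
Both claims follow from (6) and $h\le B$. ∎

## D. Proof of Theorem 4

Let $h_k(x)=\max_{s\in A_k}\langle U_k^\top x,s\rangle$, so that $d_k^2/2=1-h_k$ on the sphere. On $S_y$, the function $(u_k-u_y)/\lambda$ is within $2\delta$ of $h_k-1$. This accounts for the terms $4\delta\sqrt D$.

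Condition on $U_y$ and fix distinct $x,x'\in S_y$. It remains to bound the sum of squares of the independent variables $Y_k=h_k(x')-h_k(x)$ for $k\ne y$. All constants below are absolute.

**Upper bound.** We use the Maurey–Pisier argument [15]. Let $\zeta(t)$ be the unit-speed shortest arc from $x$ to $x'$. Its length is at most $\frac\pi2\|x-x'\|$. We have
$$Y_k=\int\langle U_k^\top\zeta'(t),s_t\rangle\,dt,$$
where the maximizer $s_t\in A_k$ is chosen as a function of $U_k^\top\zeta(t)$.

Given $U_k^\top\zeta(t)$, the vector $U_k^\top\zeta'(t)$ is uniform on the unit sphere of its orthogonal complement. The integrand is therefore subgaussian at scale $D^{-1/2}$. By Jensen's inequality,
$$E\exp\Big(\frac{DY_k^2}{c\|x-x'\|^2}\Big)\le2 .$$
Independence and Markov's inequality give $\sum_kY_k^2\le2cC\|x-x'\|^2/D$, except with probability $e^{-(C-1)}$.

**Lower bound.** Let $\alpha=\langle x,x'\rangle\ge0$ and $\beta=\sqrt{1-\alpha^2}\ge\|x-x'\|/\sqrt2$. Put $\theta=U_k^\top x$. We may write $U_k^\top x'=\alpha\theta+\beta g/\|g\|$, where $g$ is standard Gaussian on $\theta^\perp$. Define
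$$\tilde h=\max_{s\in A_k}\big\{\alpha\langle\theta,s\rangle+\beta\langle g,s\rangle/\sqrt{D-1}\big\}.$$
With probability at least $0.9$, we have $\max_s|\langle g,s\rangle|=O(\sqrt{\log N})$ and $\|g\|=\sqrt{D-1}+O(1)$. In that case $|\tilde h-h_k(x')|\le c_1\beta\sqrt{\log N}/D$. With probability at least $0.9$, we also have $\max_s|\langle\theta,s\rangle|\le1/2$. For such $\theta$, each $\langle g,s\rangle$ has conditional variance at least $3/4$.

Nazarov's inequality [5] concerns a centered Gaussian vector $(G_s)$ with at most $N$ coordinates, each of variance at least $v^2$. It states that, for arbitrary constants $b_s$, the variable $\max_s(G_s+b_s)$ lies in a given interval of length $l$ with probability at most $l(\sqrt{2\log N}+2)/v$.

The value $h_k(x)$ is determined by $\theta$. For $\theta$ as above and a small constant $c_2>0$, we obtain
$$\Pr\Big\{|\tilde h-h_k(x)|\le\frac{2c_2\beta}{\sqrt{D\log N}}\ \Big|\ \theta\Big\}\le0.1 .$$
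If $D\ge(c_1/c_2)^2\log^2N$, it follows that $|Y_k|\ge c_2\beta/\sqrt{D\log N}$ with probability at least $0.7$. By Hoeffding's inequality, this holds for at least half of the indices $k\ne y$, except with probability $e^{-0.08(C-1)}$.

A union bound over at most $N^2$ pairs completes the proof. ∎

## E. Proof of Theorem 5

We use a random-feature construction, as in [1]. Put $n=C-1$ and $\bar H_k(x)=H_k(U_k^\top x)$. We have $|H_k|\le2$. Since $H_k$ is centered and 1-Lipschitz, the Poincaré inequality on the sphere gives $\|H_k\|^2\le1/(D-1)$.

The operator $T_kG=E[\langle G,\bar H_k\rangle\bar H_k]$ commutes with orthogonal maps. It therefore acts as a scalar on the harmonics of degree $j$. Taking the trace identifies this scalar as $\|\Pi_jH_k\|^2/n_j$.

Set $G=\sum_{j\ge1}(n_j/e_j)\Pi_jF$ and $\alpha_k=\langle G,\bar H_k\rangle$. The $\alpha_k$ are independent and centered, and
$$\frac1n\sum_{k\ge2}T_kG=F-\Pi_0F,\qquad\frac1n\sum_{k\ge2}E\alpha_k^2=\|F\|_*^2 .$$
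Consider the predictor
$$\hat F=\Pi_0F+\frac1n\sum_{k\ge2}\alpha_k(\bar H_k-\bar H_1).$$
Choose $y$ uniformly, and let $x=U_ys$ with $s$ uniform in $A_y$. The error $\hat F(x)-F(x)$ is the sum of three terms.

1. The first is $\frac1n\sum_{k\ge2,\,k\ne y}(\alpha_k\bar H_k(x)-T_kG(x))$. Given $y$ and $x$, its summands are independent and centered. The point $x$ is uniform and independent of $U_k$ for $k\ne y$, so $E[\alpha_k^2\bar H_k(x)^2]=\|H_k\|^2E\alpha_k^2$. The second moment is at most $\|F\|_*^2/(n(D-1))$.

2. The second is the omitted summand with $k=y$, present when $y\ge2$. Given $y$, its second moment is at most $16E\alpha_y^2/n^2$. The average over $y$ is at most $16\|F\|_*^2/n^2$.

3. The third is $-\bar\alpha\bar H_1(x)$, where $\bar\alpha=\frac1n\sum_{k\ge2}\alpha_k$ has second moment $\|F\|_*^2/n$. Integrate over $U_1$ when $y\ne1$, and use $|H_1|\le2$ when $y=1$. The second moment is at most $\frac{\|F\|_*^2}n\big(\frac1{D-1}+\frac4C\big)$.

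Up to an additive constant, $\bar H_k-\bar H_1$ is within $2\delta$ of $(u_k-u_1)/\lambda$ on $S$. Making this substitution in $\hat F$ gives an affine function of the features. Its mean squared error is at most twice that of $\hat F$ plus $\frac{8\delta^2}n\sum_{k\ge2}\alpha_k^2$. This bound does not depend on the model, and Markov's inequality finishes the proof. ∎

## F. Proof of Theorem 6

Let $\psi$ be the minimizer (2), viewed as a function on $\mathbb R^D$. Projection onto $X$ does not increase the distance to any training example. Hence $\sum_ke^{\psi_k}\le1$ on all of $\mathbb R^D$.

**(i)** Let $A_1$ be an $m$-sphere with the uniform measure, and let the other shapes be single points. After placement, $M_1$ has center $o$ and spans $o+V$ with $\dim V=m+1$. The other classes are points $s_2,\dots,s_C$. Since $C-1\le m$, some unit vector $v\in V$ is orthogonal to every $s_k-o$. The reflection $\pi(z)=z-2\langle z-o,v\rangle v$ fixes these points and preserves $\mu_1$.

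Take $u_1=\max\{\psi_1,\psi_1\circ\pi\}$ and $u_k=\psi_k$ for $k\ge2$, with features $f=u$. The functions $\psi_k$ with $k\ge2$ are invariant under $\pi$, so $\sum_ke^{u_k}\le1$. Together with $u\ge\psi$, this shows that the losses of $u$ are at most the optimal $\phi_i$. Thus $u$ is an exact minimizer. It is $B$-regular because the reflected examples lie in $M_1\subset X$.

The points $x$ and $\pi(x)$ have equal features. The errors of any decoder at these two points sum to at least $2|\langle x-o,v\rangle|$. Its mean error is therefore at least $E_{\mu_1}|\langle x-o,v\rangle|>0$, which depends only on $m$ and the radius.

**(ii)** Let $A_1$ be the $m$-skeleton of a regular $(2m+2)$-simplex, and let the other shapes be points. The van Kampen–Flores theorem [13, Section 5.1] states that every continuous map from this skeleton to $\mathbb R^{2m}$ identifies two points of disjoint faces.

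Take the features $f=(\psi_k-\psi_C)_{k<C}$ and the logits $(f,0)$. This model is a $2B$-regular exact minimizer with $C-1\le2m$ features. It therefore identifies two points in disjoint faces of $M_1$. At one of them, any decoder errs by at least half the smallest distance between disjoint faces. ∎
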